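\documentclass{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\KH}{\hat{\mu}_{\rm KH1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\result}[2]{\medskip\noindent{\bf #1.} {\it #2}\medskip}

\title{Doubly robust prevalence estimates from the roots of the Kim--Haziza equations can fill the worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The Kim--Haziza equations are used to fit the selection and outcome models of a doubly robust estimator that integrates a nonprobability sample with a probability survey.
We ask which estimates of a prevalence these equations can produce when both models are logistic.
We assume that the survey uses Poisson or simple random sampling, that the sampling, selection and outcome probabilities are bounded away from zero and one, and that the $d$ continuous covariates have a density bounded above and below on a convex body.
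If $d \geq 2$, the set of estimates given by the roots converges to the whole of Manski's worst-case interval, even when both models are correctly specified.
Every subinterval receives at least of the order of $N^{d-1}$ finite, nonsingular roots, where $N$ is the population size.
With a single continuous covariate and no others, unbounded roots can produce only the two ends of the interval, and they do so with non-vanishing probability.
When either model is correct, the root with the smallest outcome coefficients is consistent and can be found by alternating two convex fits; if all covariates are discrete, it is the only root with probability tending to one.
\end{abstract}

\section{Introduction}

A nonprobability sample can be used to estimate a population prevalence when a probability survey supplies representative data on the covariates that drive participation.
Doubly robust (DR) estimators do this with a selection model and an outcome model, and need only one of the two to be correct~\cite{chen2020}.
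Kim and Haziza (KH)~\cite{kim2014} proposed choosing the parameters of the two models so that the DR estimator is stationary with respect to both.
The error in these parameters then has no first-order effect, and a DR variance estimator becomes available.
Vermeulen and Vansteelandt (2015)~\cite{vermeulen2015} derived the same equations as a way to reduce bias.
The method has been developed for data integration by Chen et al.\ (2020)~\cite{chen2020}, Yang et al.\ (2020)~\cite{yang2020} and Seaman et al.\ (2025)~\cite{seaman2025}, and is implemented in the nonprobsvy R package~\cite{chrostowski2025}.

With a linear outcome model, the KH equations split into two convex problems that can be solved in turn.
With a logistic outcome model they are coupled~\cite{tan2020}.
Seaman et al.\ found that, for a binary outcome, a standard solver failed on more than half of their simulated datasets when started at zero, and on up to 2.5\% when given better starting values.
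They traced most failures to solutions with infinite intercepts.
Ghosh and Tan (2022)~\cite{ghosh2022} showed that the population version of such equations has a unique solution when either model is correct.
They warned that the sample version might have no solution or several, and avoided it by using a two-step algorithm.
As far as we know, the finite roots of the sample equations have not been described.
Suppose that a solver does converge, to a finite root with a nonsingular Jacobian.
What values can the resulting estimate take?

We show that, with two or more continuous covariates and under the conditions of Section~\ref{sect:framework}, it can be arbitrarily close to any value in Manski's (1989)~\cite{manski1989} interval.
This is the range of prevalences that remain possible when nothing is assumed about the outcomes of non-participants.
Extraneous roots of estimating equations are a familiar difficulty~\cite{small2000}.
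In the classical example of Reeds (1985)~\cite{reeds1985}, the Cauchy likelihood has an asymptotically Poisson number of false maxima, which drift off to infinity.
Here the number of roots grows at least polynomially, and the estimates they give are dense among the plausible values of the prevalence.

Section~\ref{sect:framework} gives our assumptions.
Section~\ref{sect:KH} reviews the KH equations and identifies their consistent root.
Section~\ref{sect:main} contains the main result.
In Section~\ref{sect:fewer} we consider fewer continuous covariates, and the missing-data setting in which the covariates are known for the whole population.
Section~\ref{sect:discussion} discusses practical implications and open questions.

\section{Sampling framework}
\label{sect:framework}

We follow the notation of Seaman et al.\ and consider the prevalence $\bar{Y} = N^{-1}\sum_{i=1}^N Y_i$ of a binary outcome in a population of size $N$.
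Let $R^A_i$ and $R^B_i$ indicate membership of the probability sample (Sample A) and of the nonprobability sample (Sample B).
The covariates $X_i$ are observed in both samples, and $Y_i$ is observed in Sample B.

The triples $(X_i,Y_i,R^B_i)$ are independent and identically distributed, with a law that does not depend on $N$.
Given $X_i$, the variables $Y_i$ and $R^B_i$ are independent, with means $m(X_i)$ and $\pi^B(X_i)$.
Given the covariates, Sample A is drawn independently of the outcomes and of Sample B.
As in~\cite{yang2020}, it is either a Poisson sample, with $\pi^A_i=\pi^A(X_i)$, or a simple random sample of size $n_A$, with $\pi^A_i=n_A/N$.

Write $X=(1,T^\top,D^\top)^\top\in\R^p$, where $p=1+d+q$.
Here $T\in\R^d$ contains the continuous covariates, and $D$ takes values in a finite set $\D$ whose affine span is $\R^q$.
We assume that the following hold for some $\epsilon>0$.
\begin{itemize}
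\item[C1.] $(T,D)$ is supported on $K\times\D$, where $K\subset\R^d$ is compact and convex with non-empty interior. Its density there, with respect to Lebesgue measure times counting measure, lies in $[\epsilon,1/\epsilon]$.
\item[C2.] $m(X_i)$, $\pi^B(X_i)$ and $\pi^A_i$ lie in $[\epsilon,1-\epsilon]$.
\end{itemize}
When $d=0$, C1 says only that the covariates have finite support.
Some results also cover a \emph{census}, by which we mean that C2 is modified to have $\pi^A_i=1$ for all $i$.
We write `whp' for `with probability tending to one as $N\to\infty$'.

Manski's bounds on the prevalence are
\[
\mu_L=E(R^BY),\qquad \mu_U=\mu_L+E(1-R^B).
\]
They correspond to setting $Y=0$, or $Y=1$, for everyone outside Sample B.

\section{The KH equations and their consistent root}
\label{sect:KH}

Let $\sigma(x)=1/(1+e^{-x})$.
The nuisance models are $\sigma(\alpha^\top X)$ for $\pi^B(X)$ and $\sigma(\beta^\top X)$ for $m(X)$.
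Define $W_i=R^A_i/\pi^A_i-R^B_i$.
The DR estimator of Chen et al.\ can be written as $N^{-1}\{\sum_i R^B_iY_i+F(\alpha,\beta)\}$, where
\begin{equation}
F(\alpha,\beta)=\sum_{i=1}^N\Big[W_i\,\sigma(\beta^\top X_i)+R^B_i e^{-\alpha^\top X_i}\{Y_i-\sigma(\beta^\top X_i)\}\Big].
\label{eq:F}
\end{equation}
The KH equations say that $F$ is stationary:
\begin{align}
\sum_{i=1}^N R^B_i e^{-\alpha^\top X_i}\{Y_i-\sigma(\beta^\top X_i)\}X_i&=0,\label{eq:KH1}\\
\sum_{i=1}^N \big(W_i-R^B_i e^{-\alpha^\top X_i}\big)\,\sigma'(\beta^\top X_i)X_i&=0.\label{eq:KH2}
\end{align}
A \emph{root} is an exact solution in $\R^{2p}$, so solutions at infinity are excluded.
It is \emph{nonsingular} if the Hessian of $F$ is invertible there.

By the intercept component of (\ref{eq:KH1}), the estimate at a root is
\[
\KH=\frac1N\sum_{i=1}^N\{R^B_iY_i+W_i\,\sigma(\beta^\top X_i)\}.
\]
A uniform law of large numbers (Appendix~\ref{app:tools}) therefore gives, uniformly over all roots,
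\begin{equation}
\KH=\nu(\beta)+O_p(N^{-1/2}),\qquad
\nu(\beta)=\mu_L+E\big[\{1-\pi^B(X)\}\sigma(\beta^\top X)\big]\in(\mu_L,\mu_U).
\label{eq:nu}
\end{equation}
The Hajek-style estimator $\hat\mu_{\rm KH2}$ of Seaman et al.\ is $\KH$ multiplied by $N/\sum_i(R^A_i/\pi^A_i)$.
This factor tends to one, so our results on the values of $\KH$ also apply to $\hat\mu_{\rm KH2}$.

The DR variance estimator~\cite{chen2020,seaman2025} is here $\hat V_A+\hat V_B$.
The term $\hat V_A$ is the usual design-based variance estimator for the Horvitz-Thompson mean of $\sigma(\beta^\top X)$, and is $O(N^{-1})$ uniformly in $\beta$.
The other term is
\[
\hat V_B=\frac1{N^2}\sum_{i=1}^N R^B_i\,\frac{1-\sigma(\alpha^\top X_i)}{\sigma(\alpha^\top X_i)^2}\{Y_i-\sigma(\beta^\top X_i)\}^2.
\]

The theory of Seaman et al.\ assumes that the root being used converges at rate $N^{-1/2}$.
The following result, proved in Appendix~\ref{app:consistent}, says which root this is.
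It rests on Ghosh and Tan's argument for the population equations, and its two convex fits are those used in~\cite{tan2020,ghosh2022}.

\result{Result 1}{Assume C1 and C2, a census being allowed, and that at least one nuisance model is correctly specified.
There is a point $(\alpha_0,\beta_0)$, at which the parameter of any correct model takes its true value, such that the following holds for each fixed $R>|\beta_0|$.
Whp, exactly one root has $|\beta|\le R$, and alternately solving (\ref{eq:KH2}) for $\alpha$ and (\ref{eq:KH1}) for $\beta$ converges to it from every starting value with $|\beta|\le R$.
This root is $(\alpha_0,\beta_0)+O_p(N^{-1/2})$.}

We call this the \emph{consistent root}.
By double robustness, its estimate is consistent for $\bar Y$.

\section{Two or more continuous covariates}
\label{sect:main}

Our main result is proved in Appendix~\ref{app:main}.
It holds whether or not the nuisance models are correctly specified, and for any fixed number of discrete covariates.

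\result{Result 2}{Assume C1, C2 and $d\ge2$.
Let $I\subset(\mu_L,\mu_U)$ be a non-empty open interval, and let $k_N=o(N^{d-1})$.
Whp, there are at least $k_N$ nonsingular roots at which $\KH\in I$ and $\hat V_B\le N^{-3/2}$.
Consequently, the set of values of $\KH$ over all roots converges in probability, in Hausdorff distance, to $[\mu_L,\mu_U]$.}

Thus the requirement of being a root restricts the estimate asymptotically no more than the worst-case bounds do.
If Sample B contains 1\% of the population, the limiting interval has length 0.99.
The estimated standard error is $O(N^{-1/2})$ at each of the roots in Result 2, so a wide confidence interval does not give them away.

Combining $\KH$ with a probability-sample estimator does not remove the problem.
Suppose that $Y$ is also observed in a Poisson Sample A, and that $\KH$ is combined with the Horvitz-Thompson estimator as in Section 4 of Seaman et al.
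Write $\hat m_i=\sigma(\beta^\top X_i)$ and $f_i=R^A_i(1-\pi^A_i)/(\pi^A_i)^2$.
The estimated efficient weight on $\KH$ is
\[
\hat w=\frac{\sum_i f_iY_i(1-\hat m_i)}{\sum_i f_i(Y_i-\hat m_i)^2+N^2\hat V_B}.
\]
At the roots in Result 2 the denominator is $O(N)$.
Applying the uniform law of large numbers to the numerator gives $\hat w\ge c(\mu_U-\KH)-o_p(1)$ for a constant $c>0$.
So the combined estimator retains a non-vanishing share of the error.

It may help to describe the construction informally when $d=2$ and $q=0$.
Near the boundary of $K$ we find four members of Sample B who are close to the corners of a small parallelogram, with outcomes alternating around it.
A steep selection model concentrates the terms of (\ref{eq:KH1}) on these four.
Their contributions can be balanced for a very steep outcome model, provided that the line $\beta^\top X=0$ passes through an essentially fixed pivot between them.
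The direction of the line remains free.
It determines what fraction of the non-participants is imputed as $Y=1$, and hence determines the estimate.
When $|\beta|$ is of order $N$, equation (\ref{eq:KH2}) involves, apart from these four, essentially only the few individuals within distance about $1/N$ of the line.
Their weights $W_i$ can have either sign, and with positive probability they are arranged so that (\ref{eq:KH2}) can be solved too.
Rotating the line about the pivot provides of the order of $N$ nearly independent attempts.

\section{Fewer continuous covariates, and a census}
\label{sect:fewer}

The results in this section are proved in Appendices~\ref{app:ends} and~\ref{app:low}.
The construction just described uses a direction that can be rotated, and it uses negative weights $W_i$.
The first is unavailable when $d=1$ and the second is unavailable in a census.
Roots at the two ends of Manski's interval need neither.

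\result{Result 3}{Assume C1 and C2, a census being allowed, and let $d\ge1$ and $\eta>0$.
The probability that some nonsingular root has $|\KH-\mu_L|<\eta$ has a positive lower limit if $d=1$, and tends to one if $d\ge2$.
The same holds for $\mu_U$.}

In a census, (\ref{eq:KH1}) and (\ref{eq:KH2}) are the bias-reduced equations of~\cite{vermeulen2015} for a mean with outcomes missing at random.
Result 3 shows that these too have inconsistent finite roots when both models are correct.
Our last result shows that the condition $d\ge2$ cannot be dropped from Result 2.

\result{Result 4}{Assume C1 and C2, a census being allowed.
(a) If $d=0$, there is a constant $R$ such that whp every root has $|\beta|\le R$.
(b) If $d=1$ and $q=0$, then for each $\eta>0$ there is a constant $R$ such that whp every root with $|\beta|>R$ has $\KH$ within $\eta$ of $\mu_L$ or $\mu_U$.}

Suppose that C1 and C2 hold and that either model is correct.
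Then Results 1--4 describe three regimes.
With only discrete covariates, the root is whp unique.
With one continuous covariate and no others, the estimates can accumulate only at $\mu_L$, $E(Y)$ and $\mu_U$.
With two or more continuous covariates, they fill $[\mu_L,\mu_U]$.

\section{Discussion}
\label{sect:discussion}

We have shown that, for a binary outcome and continuous covariates, the KH equations do not define an estimator until a rule for choosing the root is added.
Discarding solutions at infinity is not enough, and nor is checking the Jacobian or the size of the standard error.
This does not contradict the asymptotic theory of Seaman et al., which concerns a convergent sequence of roots.
Result 1 gives two ways to obtain such a sequence when either model is correct: take the root with the smallest $|\beta|$, or alternate the two convex fits from a fixed starting value such as zero.

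The roots constructed for Result 2 can be recognised from the fitted nuisance models.
They have $|\beta|$ of order $N$, and the fitted selection probability is very close to one for all but $d+2q+2$ members of Sample B.
We therefore suggest inspecting the fitted probabilities whenever the KH method is used.
We have not shown how often any particular solver reaches these roots.
The constants in our proofs are also far from sharp, so the results do not say at what sample size the roots become common.

Several questions remain.
First, we have only a lower bound on the number of roots.
Second, we do not know whether the interior of Manski's interval is filled in a census with $d\ge2$, nor which limits are possible when one continuous covariate is accompanied by discrete ones.
Third, our conditions exclude unbounded covariates and multistage designs, both of which appear in the simulation study of Seaman et al.

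\appendix
\renewcommand\thesection{A\arabic{section}}
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendices}

The letters $c$ and $C$ denote positive constants that do not depend on $N$ and may change from line to line, and $\asymp$ means equality up to such factors.
Write $g(X)=-\alpha^\top X$, $u(X)=\beta^\top X$ and $\chi_i=2Y_i-1$.
Individual $i$ contributes to $F$ a \emph{weight term} and a \emph{residual term}, which are respectively
\[
W_i\,\sigma\{u(X_i)\}\qquad\mbox{and}\qquad R^B_i\chi_i\,e^{g(X_i)}\sigma\{-\chi_iu(X_i)\}.
\]
Under simple random sampling we condition throughout on $R^A_1,\ldots,R^A_N$, so that individuals are independent under either design.

\section{Preliminary results}
\label{app:tools}

\subsection{Uniform convergence}

Let $Z_i$ be a bounded function of the data on individual $i$, and let $\phi$ be $\sigma$ or $\sigma'=\sigma-\sigma^2$.
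Then
\begin{equation}
\sup_{\beta\in\R^p}\Big|\frac1N\sum_{i=1}^N\big[Z_i\phi(\beta^\top X_i)-E\{Z_i\phi(\beta^\top X_i)\}\big]\Big|=O_p(N^{-1/2}).
\label{eq:ulln}
\end{equation}
This holds because a fixed monotone transformation of a finite-dimensional space of functions, multiplied by a fixed function, is a VC-subgraph class (\cite{vdvw1996}, Lemmas 2.6.15 and 2.6.18 and Theorem 2.14.1).
Under simple random sampling, apply this separately inside and outside Sample A.
Equation (\ref{eq:nu}) follows.

\subsection{Stability of a stationary point}
\label{app:stable}

Let a smooth function $G$ have a nonsingular stationary point $x^*$.
Write $\|f\|$ for the maximum of $|\nabla f|+|\nabla^2f|$ on the closed ball of radius $r$ about $x^*$; note that this ignores additive constants.
For each small enough $r$ there is $\eta_0>0$ such that every smooth $\tilde G$ with $\|\tilde G-G\|\le\eta_0$ has a nonsingular stationary point in the ball.
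Indeed, the map $x\mapsto x-\{\nabla^2G(x^*)\}^{-1}\nabla\tilde G(x)$ then has derivative of norm at most $1/2$ and moves $x^*$ by at most $r/2$, so it is a contraction of the ball.

\subsection{Individuals in small regions}
\label{app:poisson}

Consider a subset of $K\times\D$ of measure $O(N^{-1}\log^2N)$.
Le Cam's coupling~\cite{lecam1960} bounds the total variation distance between the data in this set and a Poisson process with the same mean measure by the sum of the squared membership probabilities.
This sum is $O(N^{-1}\log^4N)$.
By C1 and C2, each possible value of $(Y,R^A,R^B)$ has intensity between $cN$ and $CN$.
We use two consequences.

(i) Take a bounded number of such sets whose pairwise intersections have measure $o(1/N)$.
Events determined by their respective contents are asymptotically independent, uniformly in the events.
This is because the intersections are empty whp, and the remaining parts are disjoint.

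(ii) Let $Q$ have measure $\asymp1/N$, and fix $\omega\in\R$ (with $\omega\ge0$ in a census).
With probability bounded away from zero, $Q$ contains at most $|\omega|+1$ individuals and their $W_i$ sum to within $1/\epsilon$ of $\omega$.
For $\omega\le0$, let $Q$ contain just $\lfloor|\omega|\rfloor$ individuals, all with $(R^A,R^B)=(0,1)$.
For $\omega>0$, use only individuals with $(R^A,R^B)=(1,0)$.
Their weights can be generated as an independent sequence in $[1,1/\epsilon]$, whose partial sums first reach $\omega$ at an index at most $\omega+1$.
Their Poisson number is independent of this sequence, and equals that index with probability bounded away from zero.

Both statements remain true outside a set of measure $O(1/N)$ after conditioning on a bounded number of specified individuals being the only ones in that set.

\subsection{Caps}
\label{app:caps}

A \emph{cap} is the intersection of $K$ with a closed half-space.
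Looking for prescribed configurations in caps of volume about $1/N$ is a standard device in the theory of random polytopes~\cite{barany1988,reitzner2005}.

\result{Lemma A1}{Let $d\ge2$ and fix $J$.
For large $N$ there are caps $\Gamma_1,\ldots,\Gamma_J$ of volume $1/N$ whose pairwise intersections have volume $o(1/N)$.
Each contains a fixed boundary point of $K$ and has diameter tending to zero.}

\noindent{\it Proof.}
If $K$ has infinitely many exposed points, choose $J$ of them and cut parallel to their exposing hyperplanes.
These caps shrink to distinct points and are eventually disjoint.

Otherwise $K$ is a polytope, because the exposed points are dense in the extreme points (Straszewicz's theorem~\cite{schneider2014}).
Put a vertex at the origin.
Let the linear function $h_1$ be positive on $K\setminus\{0\}$.
Let the linear function $h_2$ be non-negative on $K$ and vanish there exactly on an edge $[0,v_1]$.
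For $0<a\le b\le1$,
\[
{\rm vol}\{t\in K:h_2(t)\le a,\ h_1(t)\le b\}\asymp a^{d-1}b.
\]
For the upper bound, $|t|\le Ch_1(t)$ and the distance of $t$ from the edge is at most $Ch_2(t)$; by convexity it suffices to check these at the vertices.
For the lower bound, the set contains the simplex with vertices $0,cbv_1,cav_2,\ldots,cav_d$, where $v_1,\ldots,v_d$ are linearly independent vertices of $K$.

Let $\delta_j=(\log N)^{-j}$ and $\Gamma_j=K\cap\{h_2+\delta_jh_1\le\rho_j\}$, with $\rho_j$ chosen to give volume $1/N$.
Then $\rho_j\asymp(\delta_j/N)^{1/d}$, and the diameter is $O(\rho_j/\delta_j)=o(1)$.
For $i<j$, the volume of $\Gamma_i\cap\Gamma_j$ is at most $C\rho_j^{d-1}\rho_i/\delta_i\asymp N^{-1}(\delta_j/\delta_i)^{(d-1)/d}$.
\hfill$\Box$

\medskip
Let $\Gamma$ be one of these caps or, if $d=1$, an end interval of $K$ of length $1/N$.
By John's theorem~\cite{schneider2014}, there are affine coordinates $y=y(t)$ in which $\{|y|\le1\}\subset\Gamma\subset\{|y|\le d\}$.
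Let $t_c$ be the point with $y=0$.
The ellipsoid $\{|y|\le1\}$ has volume $\asymp1/N$, so its semi-axes lie between $c/N$ and ${\rm diam}\,\Gamma$.
Hence
\begin{equation}
|t-t_c|\le|y|\,{\rm diam}\,\Gamma,\qquad\mbox{and}\qquad|y|\le CN\mbox{ on }K.
\label{eq:scale}
\end{equation}
Write $\Gamma=K\cap\{h\ge-h_0\}$, where $h$ is linear in $y$ with unit gradient, so that $h_0\ge1$.
The segment from $t_c$ to a point of $K\setminus\Gamma$ crosses $\{h=-h_0\}$ inside $\Gamma$.
Therefore
\begin{equation}
h<-1\quad\mbox{and}\quad|y|\le d\,|h|\qquad\mbox{on }K\setminus\Gamma.
\label{eq:cone}
\end{equation}

\section{Proof of Result 1}
\label{app:consistent}

Equations (\ref{eq:KH2}) and (\ref{eq:KH1}) are the stationarity conditions, in $\alpha$ and $\beta$ respectively, of
\[
\frac1N\sum_i\sigma'(\beta^\top X_i)\{R^B_ie^{-\alpha^\top X_i}+W_i\alpha^\top X_i\},\qquad
\frac1N\sum_iR^B_ie^{-\alpha^\top X_i}\{\log(1+e^{\beta^\top X_i})-Y_i\beta^\top X_i\}.
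\]
Whp the $X_i$ in Sample B span $\R^p$, and then each criterion is strictly convex in its own parameter.
By C1 and C2, their expectations are coercive with positive definite Hessians, and so have smooth minimisers $\tilde\alpha(\beta)$ and $\tilde\beta(\alpha)$.
On compact sets, the criteria and their first two derivatives converge uniformly at rate $O_p(N^{-1/2})$.
By convexity, the sample minimisers $\tilde\alpha_N$ and $\tilde\beta_N$ exist whp on any given compact set and converge uniformly at the same rate.
By the implicit function theorem, their derivatives also converge uniformly.

If the selection model is correct, $\tilde\alpha$ is constant and equal to the true value.
If the outcome model is correct, the same is true of $\tilde\beta$.
In either case $\tilde\beta\circ\tilde\alpha$ is a constant $\beta_0$, and we put $\alpha_0=\tilde\alpha(\beta_0)$.
Thus $\tilde\beta_N\circ\tilde\alpha_N=\beta_0+O_p(N^{-1/2})$ on $\{|\beta|\le R\}$, with derivative $o_p(1)$, both uniformly.
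Whp it is a contraction of this ball.
Its fixed points correspond exactly to the roots with $|\beta|\le R$, which proves the result.

\section{Proof of Result 2}
\label{app:main}

Choose a non-empty open interval $I'$ whose closure lies in $I$.
Let $\mathcal{E}_N$ be the event that at least $k_N$ nonsingular roots have $\nu(\beta)\in I'$ and $\hat V_B\le N^{-3/2}$.
By (\ref{eq:nu}), it suffices to show that $P(\mathcal{E}_N)\to1$.
Hausdorff convergence then follows from (\ref{eq:nu}) on dividing $(\mu_L,\mu_U)$ into finitely many short intervals.

Work along a subsequence on which $P(\mathcal{E}_N^c)$ tends to its upper limit.
Fix $J$ and take the caps of Lemma A1.
For each cap we shall define an event that it is \emph{good}.
This event depends only on the contents of the cap, and for large $N$ has probability at least $p_0>0$, where $p_0$ does not depend on $J$.
We shall prove that, for each cap $\Gamma$,
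\begin{equation}
P(\Gamma\mbox{ is good and }\mathcal{E}_N\mbox{ fails})\to0.
\label{eq:goal}
\end{equation}
Appendix~\ref{app:poisson}(i) then gives $\limsup P(\mathcal{E}_N^c)\le(1-p_0)^J$, and letting $J\to\infty$ completes the proof.

\subsection{Choice of direction}

Let $\Gamma$ shrink to the boundary point $t_0$.
For a unit vector $b\in\R^d$, define
\[
\psi(b)=\mu_L+E\big[\{1-\pi^B(X)\}\,1\{b^\top(T-t_0)>0\}\big].
\]
This is continuous on the sphere, which is connected.
It equals $\mu_L$ at an outer normal to $K$ at $t_0$, and $\mu_U$ at the opposite vector.
Hence $\psi^{-1}(I')$ is non-empty and open.
Pass to a further subsequence along which, for each of the $J$ caps, the direction of a diameter converges.
Fix $b_0\in\psi^{-1}(I')$ that is not orthogonal to this limiting direction for $\Gamma$.

Write $Nb_0^\top(t-t_c)=\Lambda v$, where $\Lambda>0$ and $v$ is linear in $y$ with unit gradient.
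The width of $\Gamma$ in direction $b_0$ is comparable to its diameter, which is at least $cN^{-1/d}$.
So
\begin{equation}
\Lambda\asymp N\,{\rm diam}\,\Gamma,\qquad cN^{1/2}\le\Lambda\le CN.
\label{eq:Lambda}
\end{equation}
Since $\mu_L<\psi(b_0)<\mu_U$, the function $v$ takes both signs on $K\setminus\Gamma$ for large $N$.
By (\ref{eq:cone}), this would be impossible if $\nabla_yv$ were at distance less than $1/d$ from $\nabla_yh$ or $-\nabla_yh$.

Complete $(v,h)$ with $d-2$ orthonormal coordinates $z'$ orthogonal to both gradients.
The map $y\mapsto z=(v,h,z')$ and its inverse have norms bounded in terms of $d$.
Multiply $z$ by a suitable constant and divide $\Lambda$ by it.
Then, for some $\kappa$ depending only on $d$,
\begin{equation}
\{|z|\le2\}\subset\Gamma\subset\{|z|\le\kappa\},\qquad h\le-2\mbox{ and }|z|\le\kappa|h|\mbox{ on }K\setminus\Gamma.
\label{eq:z}
\end{equation}

\subsection{The configuration in the cap}

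Choose affinely independent $D^{(0)},\ldots,D^{(q)}\in\D$.
Choose affinely independent points $z'_1,\ldots,z'_{d-1}$ in the unit ball of $\R^{d-2}$ with sum zero; when $d=2$ there is one point and the coordinate $z'$ is absent.
The \emph{ideal configuration} consists of the following $n=d+2q+2$ individuals.
The last column is used below.
\begin{center}
\begin{tabular}{lccclc}
\hline
Type & $Y$ & $z$ & $D$ & & $\lambda$\\
\hline
upper & 1 & $(1,1,0)$ & $D^{(k)}$ & $k=0,\ldots,q$ & 1\\
upper & 0 & $(-1,1,0)$ & $D^{(k)}$ & $k=0,\ldots,q$ & 1\\
lower & 1 & $(-1,0,z'_k)$ & $D^{(0)}$ & $k=1,\ldots,d-1$ & $(q+1)/(d-1)$\\
lower & 0 & $(1,0,0)$ & $D^{(0)}$ & & $q+1$\\
\hline
\end{tabular}
\end{center}
Index them by $j=1,\ldots,n$.
Define $L_j(g,u)=g(X_j)-\chi_ju(X_j)$ for upper individuals and $L_j(g,u)=g(X_j)$ for lower ones.
The configuration has three properties.

(a) The $X_j$ span $\R^p$, and $\sum_j\chi_j\lambda_jX_j=0$ for some positive numbers $\lambda_j$, namely those in the table.

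(b) The linear map $(g,u)\mapsto(L,\nabla_zu)$ from $\R^{2p}$ to $\R^{n+d}=\R^{2p}$ is invertible.
To see this, suppose that the image is zero.
Then $u$ depends only on $D$.
The lower individuals affinely span $\{h=0\}$, so $g=\gamma h+g_1(D)$ for a scalar $\gamma$, with $g_1(D^{(0)})=0$.
The upper individuals give $\gamma+g_1(D^{(k)})=\pm u(D^{(k)})$ with both signs, so both sides vanish.
Taking $k=0$ gives $\gamma=0$, and then $g=u=0$.

(c) This map sends $(g,u)=(h,v)$ to $(0,\nabla_zv)$.

Now allow each position $z$ to move by at most $\epsilon_1$.
If $\epsilon_1$ is small, (a) and (b) persist, with different $\lambda_j$ and a uniformly bounded inverse in (b).
Suppose also that
\begin{equation}
|L(g,u)|\le\epsilon_1\Lambda,\qquad|\nabla_zu-\Lambda\nabla_zv|\le\epsilon_1\Lambda.
\label{eq:near}
\end{equation}
By (c), the coefficients of $(g,u)/\Lambda$ with respect to $(1,z,D)$ are then as close as we wish to those of $(h,v)$, provided that $\epsilon_1$ is small enough.
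Using (\ref{eq:z}), we can fix $\epsilon_1$, depending only on $d$ and $\D$, so that (\ref{eq:near}) implies
\begin{equation}
\begin{gathered}
g\le\Lambda h/2\le-\Lambda\quad\mbox{on }(K\setminus\Gamma)\times\D,\\
\chi_ju(X_j)\ge\Lambda/2\mbox{ for upper }j,\qquad\chi_ju(X_j)\le-\Lambda/2\mbox{ for lower }j.
\end{gathered}
\label{eq:signs}
\end{equation}

Call $\Gamma$ \emph{good} if it contains exactly $n$ individuals of the population, all in Sample B, with the tabulated values of $Y$ and $D$ and with positions within $\epsilon_1$ of the ideal ones.
By (\ref{eq:z}) and Appendix~\ref{app:poisson}, for large $N$ this has probability at least some $p_0>0$ that depends only on $\epsilon$, $d$ and $\D$.

To prove (\ref{eq:goal}), condition on the identities and data of the individuals in a good cap.
It suffices to show that the conditional probability of $\mathcal{E}_N$ tends to one along any sequence of such contents.
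By compactness, we may assume that their positions $z$ converge.

By (b), $u$ is a linear function of $L$ and of its own gradient.
Separating the two contributions gives
\begin{equation}
u(X)=(1,D^\top)AL+(\nabla_Tu)^\top\{T-\zeta(D)\}.
\label{eq:pivot}
\end{equation}
Here $A$ is a $(q+1)\times n$ matrix that depends continuously on the positions, and so converges to some $A_0$.
The pivot $\zeta(D)$ is affine in $D$ and has bounded $z$-coordinates, so $\zeta(D)\to t_0$.
Taking $(g,u)=(1,0)$ shows that $A\mathbf{1}=0$, where $\mathbf{1}$ is the vector of ones.

From now on let $\lambda$ satisfy (a) for the limiting positions, and put $a=\sum_{j\,{\rm upper}}\lambda_j(1,D_j^\top)^\top$.
For those positions, $\sum_j\chi_j\lambda_jL_j=-\sum_{j\,{\rm upper}}\lambda_ju(X_j)$.
When $\nabla_Tu=0$ the right-hand side is $-a^\top A_0L$.
Since $L$ is arbitrary,
\begin{equation}
\chi_j\lambda_j+(A_0^\top a)_j=0\qquad(j=1,\ldots,n).
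\label{eq:dual}
\end{equation}

\subsection{A limiting criterion}

The hyperplane $t_0+b_0^\perp$ meets the interior of $K$.
Choose an open ball $S\subset b_0^\perp$ such that the closure of $t_0+S$ lies in that interior.
Identify $b_0^\perp$ with $\R^{d-1}$, and consider vectors
\[
\xi=(1,D,s,\tau)\in\Xi=\{1\}\times\D\times S\times(-1,1)\subset\R^p.
\]
Put $\ell^*=(\log\lambda_j)_j$, $\vartheta^*=(0,1)\in\R^{d-1}\times\R$ and $\theta^*=(A_0\ell^*,\vartheta^*)$.

\result{Lemma A2}{There are finitely many distinct $\xi_l\in\Xi$ and real numbers $\omega_l$ such that $\Phi(\theta)=\sum_l\omega_l\sigma(\theta^\top\xi_l)$ has gradient $(a,0)$ and Hessian ${\rm diag}(0_{q+1},I_d)$ at $\theta^*$.}

\noindent{\it Proof.}
We must show that this gradient and Hessian lie in the linear span of the pairs $\{\sigma'(\theta^{*\top}\xi)\xi,\ \sigma''(\theta^{*\top}\xi)\xi\xi^\top\}$, $\xi\in\Xi$.
Suppose that a linear functional, represented by a vector $f$ and a symmetric matrix $B$, vanishes on all these pairs.
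Since $\sigma''(x)=-\sigma'(x)\tanh(x/2)$,
\[
f^\top\xi=\tanh(\theta^{*\top}\xi/2)\;\xi^\top B\xi\qquad(\xi\in\Xi).
\]
For fixed $D$ and $s$, $\theta^{*\top}\xi$ is $\tau$ plus a constant, and $\tanh$ is not a rational function on any interval.
Hence $\xi^\top B\xi=0$ and $f^\top\xi=0$ throughout $\Xi$.
It follows that $f=0$ and that the last $d\times d$ block of $B$ is zero.
So the functional also vanishes on the required pair.
\hfill$\Box$

\medskip
For $\ell\in\R^n$ and $\vartheta=(\vartheta_s,\vartheta_\tau)\in\R^d$, define
\[
G(\ell,\vartheta)=\sum_{j=1}^n\chi_je^{\ell_j}+\Phi(A_0\ell,\vartheta).
\]
By (\ref{eq:dual}) and Lemma A2, $G$ is stationary at $(\ell^*,\vartheta^*)$.
Its Hessian there is ${\rm diag}(\chi_1\lambda_1,\ldots,\chi_n\lambda_n,I_d)$, which is nonsingular.
Let $r\le1/2$ and $\eta_0$ be as in Appendix~\ref{app:stable}, with $r$ small enough for the three further requirements noted below.

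\subsection{Approximation of $F$}

Let $b$ be a unit vector with $|b-b_0|\le r$.
Define $\xi_b(X)=(1,D,s,\tau_b)$, where $s$ is the orthogonal projection of $T-\zeta(D)$ on $b_0^\perp$ and $\tau_b=Nb^\top\{T-\zeta(D)\}$.
Let $M$ be a large constant, to be chosen below.
Parametrise $(g,u)$ by $(\ell,\vartheta)$ through
\[
L(g,u)=\ell+(\log M)\mathbf{1},\qquad\nabla_Tu=\vartheta_s+N\vartheta_\tau b.
\]
This is an invertible affine change of parameters, so it preserves nonsingular stationary points.
By (\ref{eq:pivot}), $u(X)=(A\ell,\vartheta)^\top\xi_b(X)$.

On the ball of radius $r$ about $(\ell^*,\vartheta^*)$ we have $|\nabla_Tu-Nb_0|\le3Nr$.
By (\ref{eq:scale}) and (\ref{eq:Lambda}), this gives $|\nabla_zu-\Lambda\nabla_zv|\le Cr\Lambda$.
Our first requirement is that $Cr\le\epsilon_1$.
Then (\ref{eq:near}), and hence (\ref{eq:signs}), hold throughout the ball for large $N$.
Also, by (b), (\ref{eq:scale}) and (\ref{eq:Lambda}), the derivatives of $g(X)$ and $u(X)$ with respect to $(\ell,\vartheta)$ are $O(N^2)$ on $K\times\D$.

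By (\ref{eq:signs}), the residual term of individual $j$ in the cap is exactly
\[
M\chi_je^{\ell_j}\,\sigma\{|u(X_j)|\},\qquad\mbox{where }|u(X_j)|\ge\Lambda/2.
\]
The weight terms in the cap are nearly constant for the same reason, and all residual terms outside the cap have $g\le-\Lambda$.
Therefore
\begin{equation}
\Big\|\frac FM-\sum_{j=1}^n\chi_je^{\ell_j}-\frac1M\sum_{i:T_i\notin\Gamma}W_i\,\sigma\{(A\ell,\vartheta)^\top\xi_b(X_i)\}\Big\|=O(N^5e^{-\Lambda/2})=o(1).
\label{eq:approx}
\end{equation}
Since $|u|\ge|\tau_b|/2-C$ on the ball, each summand in the last sum satisfies
\begin{equation}
\|W_i\sigma(u)\|\le C(1+\tau_b^2)e^{-|\tau_b|/2}\le Ce^{-|\tau_b|/4},
\label{eq:tail}
\end{equation}
where $C$ does not depend on $M$.
In particular, individuals with $|\tau_b|>\log^2N$ contribute $o(1)$ in total.

Surround the points $\xi_l$ by disjoint boxes $Q_l\subset\Xi$ of diameter $\delta$, with $D$ fixed in each box.
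Let $E_b$ be the event that both of the following hold.
\begin{enumerate}
\item For each $l$, at most $M|\omega_l|+1$ individuals have $\xi_b(X_i)\in Q_l$, and their $W_i$ sum to within $1/\epsilon$ of $M\omega_l$.
\item The sum of $e^{-|\tau_b|/4}$ over the other individuals outside $\Gamma$ with $|\tau_b|\le\log^2N$ is at most $M^{1/2}$.
\end{enumerate}
On $E_b$, (\ref{eq:approx}), (\ref{eq:tail}) and $A\to A_0$ give
\[
\|F/M-G\|\le C(\delta+M^{-1/2})+o(1)
\]
uniformly in $b$, where $C$ does not depend on $\delta$ or $M$.
Fix $\delta$ small and $M$ large, so that this is eventually below $\eta_0$.
Then, on $E_b$, the ball contains a nonsingular root.

At this root, $u/(N\vartheta_\tau)=b^\top(T-t_0)+o(1)$ uniformly, so $\nu(\beta)=\psi(b)+o(1)$.
Our second requirement is that $\psi(b)\in I'$ whenever $|b-b_0|\le r$.
By compactness, $\nu(\beta)\in I'$ for large $N$.
Next, let $\rho_i$ be the absolute value of the $i$th residual term.
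Then $N^2\hat V_B\le\sum_i(\rho_i+\rho_i^2)$.
We have $\rho_i=O(1)$ for the $n$ individuals in the cap and $\rho_i\le e^{-\Lambda}$ for the rest, so $\hat V_B=O(N^{-2})$.
Thus the root has both properties required in $\mathcal{E}_N$.

\subsection{Counting the roots}

The point with coordinates $(D,s,\tau_b)$ has
\[
T=\zeta(D)+s+b_0\,\frac{\tau_b/N-b^\top s}{b^\top b_0}.
\]
For $\xi_b\in\Xi$, this is within $Cr+o(1)$ of $t_0+S$.
Our third requirement is that such points stay in a compact subset of the interior of $K$.
For large $N$, each box then corresponds to a subset of $(K\setminus\Gamma)\times\D$ of measure $\asymp1/N$.
By Appendix~\ref{app:poisson}, the first condition in $E_b$ has probability bounded away from zero.

The variable $\tau_b$ has density $O(1/N)$, so the sum in the second condition has expectation at most a constant that does not depend on $M$.
By Markov's inequality, that condition has probability at least $1/2$ if $M$ was chosen large enough.
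The two conditions concern disjoint regions.
Hence $P(E_b)\ge p_1>0$ for large $N$, uniformly in $b$.

Take a set $\mathcal{B}$ of $\asymp N^{d-1}$ unit vectors within $r$ of $b_0$, at mutual distances of at least $5/N$.
The event $E_b$ depends only on individuals in the slab $\{|\tau_b|\le\log^2N\}$.
If $|b-b'|\ge N^{-1/2}$, the two slabs intersect in a set of measure $O(N^{-3/2}\log^4N)=o(1/N)$.
By Appendix~\ref{app:poisson}(i), the covariance of the indicators of $E_b$ and $E_{b'}$ then tends to zero uniformly.
The remaining pairs form a vanishing proportion of all pairs.
By Chebyshev's inequality, whp at least $p_1|\mathcal{B}|/2$ of the events occur.

The root obtained from $b$ has $|\nabla_Tu/(N\vartheta_\tau)-b|\le1/N$, so the direction of $\nabla_Tu$ is within $2/N$ of $b$.
Different elements of $\mathcal{B}$ therefore give different roots.
Their number is whp at least $cN^{d-1}$, which eventually exceeds $k_N$.
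This proves (\ref{eq:goal}), and with it Result 2.

\section{Proof of Result 3}
\label{app:ends}

Replacing $(Y,\beta)$ by $(1-Y,-\beta)$ exchanges the two ends of the interval, so it suffices to consider $\mu_L$.
Take a cap as in Appendix~\ref{app:caps}, and rotate $y$ so that $h$ is its first coordinate.
Fix $p$ linearly independent vectors $(1,y_l,D_l)$ with $|y_l|<1$ and $D_l\in\D$.
Let $g_l$, $u_l$ and $h_l$ be the values of $g$, $u$ and $h$ there, and use the $g_l$ and $u_l$ as parameters.
The function
\[
G=\sum_{l=1}^p\big[e^{h_l}\sigma(u_l)+e^{g_l}\{\sigma(h_l)-\sigma(u_l)\}\big]
\]
is stationary at $g=u=h$.
Its Hessian there consists of $2\times2$ blocks with zero diagonal and off-diagonal entries $-e^{h_l}\sigma'(h_l)$, and so is nonsingular.
By (\ref{eq:cone}), we can take $r$ in Appendix~\ref{app:stable} so small that $g,u\le-|y|/(2d)$ on $(K\setminus\Gamma)\times\D$ throughout the ball.
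The contribution of any one individual to $\|F\|$ is then at most $Ce^{-c|y|}$.

Surround the points $(y_l,D_l)$ by disjoint boxes of diameter $\delta$ inside the cap, and let $M$ be a large integer.
Call the cap \emph{filled} if each box $l$ satisfies three conditions: it contains exactly $M$ members of Sample B, of whom $\lfloor M\sigma(h_l)\rfloor$ have $Y=1$; it contains at most $6M$ individuals in all; and its weights $W_i$ sum to within $1/\epsilon$ of $Me^{h_l}$.
This has probability at least some $p_2>0$ for large $N$, with the same $p_2$ for every cap.
To see this, take the members of Sample B to have $W_i=-1$ (or $W_i=0$ in a census), and make up the total with individuals outside Sample B as in Appendix~\ref{app:poisson}(ii).

Let $Z$ be the sum of $e^{-c|y|}$ over individuals outside the boxes.
Since $y$ has density $O(1/N)$, we have $E(Z\mid\mbox{filled})\le C_0$ for large $N$, where $C_0$ does not depend on $M$ or on the cap.
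If the cap is filled and $Z\le M^{1/2}$, then $\|F/M-G\|\le C(\delta+M^{-1/2})$.
For small $\delta$ and large $M$ this yields a nonsingular root.
By (\ref{eq:scale}), it has $u\le-|T-t_c|/(2d\,{\rm diam}\,\Gamma)$ outside $\Gamma$, so $\nu(\beta)\to\mu_L$.
The probability of obtaining this root is at least $p_2(1-C_0M^{-1/2})>0$.
With (\ref{eq:nu}), this settles the case $d=1$.

If $d\ge2$, fix $H>0$ and use $J\ge H/p_2$ caps from Lemma A1.
Retain a subset of them whose probabilities of being filled sum to between $H$ and $H+1$.
By Appendix~\ref{app:poisson}(i), the probability that none is filled is at most $e^{-H}+o(1)$.
The probability that some retained cap is filled and has $Z>M^{1/2}$ is at most $C_0(H+1)M^{-1/2}$.
Letting $M\to\infty$ and then $H\to\infty$ proves the result.

\section{Proof of Result 4}
\label{app:low}

\subsection{Discrete covariates}

Whp, at each support point $x$ the mean outcome $\bar y_x$ in Sample B is defined and lies in $[\epsilon/2,1-\epsilon/2]$.
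By the mean value theorem, at any root (\ref{eq:KH1}) takes the form
\[
\sum_x\omega_x\{{\rm logit}(\bar y_x)-\beta^\top x\}\,x=0
\]
with all $\omega_x>0$.
So $\beta$ is a weighted least squares coefficient.
By Cramer's rule and the Cauchy--Binet formula, it is a convex combination of the exact fits to sets of $p$ linearly independent support points~\cite{bental1990}.
These are bounded by a constant, which proves (a).

\subsection{One continuous covariate}

Take $K=[0,1]$ and fix $\delta\in(0,1/4)$.
We first show that there is $R_0$ such that whp no root has $u=\lambda(T-t_1)$ with $t_1\in[\delta,1-\delta]$ and $|\lambda|\ge R_0$.
Let $\gamma$ be the slope of $g$.
By reflecting $T$ or $Y$ if necessary, we may assume that $\gamma\ge0$ and $\lambda>0$.

Whp, the following all hold.
Each of $\lceil N^{1/2}\rceil$ equal subintervals of $[0,1]$ contains between $cN^{1/2}$ and $CN^{1/2}$ members of Sample B with each outcome.
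No two $T_i$ are within $2N^{-3}$ of each other.
The left-hand side of (\ref{eq:ulln}), with $\phi=\sigma'$ and $Z_i=W_i$ or $W_iT_i$, is at most $N^{-1/3}$.
On this event we rule out three cases.

First, suppose that $\gamma\le N^{1/2}$.
Multiplying (\ref{eq:KH1}) by $\beta^\top$ gives $\sum_iR^B_ie^{\gamma T_i}x_i\sigma(-x_i)=0$, where $x_i=\chi_iu(X_i)$.
Now $x\sigma(-x)\le1$ for all $x$, and $x_i\sigma(-x_i)\le-\lambda\delta/4$ if $Y_i=0$ and $T_i\ge1-\delta/2$.
The function $e^{\gamma T}$ is non-decreasing and varies by a factor of at most $e$ on each subinterval.
So these individuals carry at least a fraction $c\delta$ of $\sum_iR^B_ie^{\gamma T_i}$.
Hence $\lambda\le C/\delta^2$, which is false if $R_0$ is large.

Second, suppose that $\gamma>N^{1/2}$ and $\lambda\le N^{1/4}$.
The logarithm of $e^{\gamma T}\sigma'(u)$ has derivative at least $\gamma-\lambda\ge N^{1/2}/2$.
With these weights, the mean $\bar t$ of $T$ in Sample B is therefore at least $1-\delta/2$ for large $N$.
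Equation (\ref{eq:KH2}) gives $N^{-1}\sum_iW_i\sigma'\{u(X_i)\}(\bar t-T_i)=0$.
However, treating $u$ and $\bar t$ as fixed, and considering the ranges $t_1-1/\lambda\le T\le t_1$ and $T>\bar t$, we have
\[
E\big[\{1-\pi^B(X)\}\sigma'(u)(\bar t-T)\big]\ge c\delta/\lambda-e^{-\lambda\delta/2}\ge c\delta N^{-1/4}/2
\]
if $R_0$ is large.
The sample and population averages differ by at most $2N^{-1/3}$, so this is a contradiction.

Third, suppose that $\gamma>N^{1/2}$ and $\lambda>N^{1/4}$.
Let $t^*\ge1-\delta/4$ be the largest $T_i$ among members of Sample B with $Y_i=0$.
By (\ref{eq:KH1}),
\[
\sum_iR^B_ie^{\gamma(T_i-t^*)}\big[Y_i-\sigma\{u(X_i)\}\big](T_i-t^*-N^{-3})=0.
\]
The terms with $Y_i=0$ or $T_i>t^*$ are non-negative, and the term at $t^*$ is at least $N^{-3}/2$.
Each remaining term has $Y_i=1$ and $T_i<t^*$.
Its absolute value is at most $2e^{-\gamma\delta/4}$ if $T_i\le1-\delta/2$, and at most $2e^{-\lambda\delta/2}$ otherwise.
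The sum is therefore positive for large $N$, which is again a contradiction.

It follows that whp, at any root with $|\beta|>2R_0$, the function $u$ has constant sign on $[\delta,1-\delta]$.
Since $u$ is affine, $|u|\ge c\delta|\beta|$ on $[2\delta,1-2\delta]$.
So $\nu(\beta)$ is within $C\delta+e^{-c\delta|\beta|}$ of $\mu_L$ or $\mu_U$.
Choosing $\delta$ small and then $R$ large, and using (\ref{eq:nu}), proves (b).

\end{document}
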